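# THE OPTIMAL ORDER OF SPEED OF NOISY SEARCH ON A BRANCHING RANDOM WALK, FOR EVERY MEMORY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

An automaton stores at most $K$ points, creates new points by perturbing stored ones, and observes their losses in gaussian noise of known variance $\sigma^2$. The perturbations lower the loss by iid amounts $\xi$ having a known integrable law with $P\{\xi>0\}>0$. When $E\xi<0$ and the negative part of $\xi$ has finite variance, we determine the best speed of descent over all automata, for all $K\ge2$ and $\sigma\ge1$, up to factors that depend only on the law. With unlimited memory, this speed is of order $\sigma^{-2}$ if and only if $\xi^+$ has a finite fourth moment. Storing $K$ points instead of two gains a factor of order at most $\min(K,1+\log\sigma)$, and some laws attain this factor. When $E\xi=0$ and $\sigma\ge3E|\xi|$, the speed is found up to absolute constants.

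## 1. PROBLEM FORMULATION

The expanding automaton of Devroye [1] minimizes an unknown function $Q$ from noisy observations. At each epoch it either samples a stored point again or adds a new point to its memory. Convergence is proved in [1], but the rate is left to two heuristics: create new points near stored points that look good, and let the data decide which points to sample again. It is also suggested there that a large memory is worth its cost when $Q$ is irregular or the noise is strong.

How fast can the best such heuristics be, and how much of their speed is due to the memory?

These questions require a model linking a new point to the point it came from. We use the homogeneous one, in which each perturbation changes $Q$ by an independent amount with a fixed law. The values of $Q$ then form a branching random walk.

Search on branching random walks with exact observations was studied by Karp and Pearl [2], Aldous [3] and Pemantle [4]. Lengler and Ravi [5] analyze a particular evolution strategy in the homogeneous model. They examine gaussian noise by simulation, and find that the best population size grows with the noise. Arnold and Beyer [6] study the benefit of populations for particular strategies, and [7] limits the rate of a restricted class of strategies on a noisy quadratic. For independently drawn points, rates are available in [8] and [9]. We know of no earlier determination of the optimal speed on a branching random walk with noisy observations.

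The difficulty is that an observation carries information about every perturbation in the ancestry of the observed point. The usual accounting, which charges each observation to one unknown, therefore fails. Moreover, an automaton can exploit this sharing. We describe two procedures, P1 and P2, that do so, and then prove bounds that hold for all automata.

## 2. A GENERAL SETTING

The automaton has $K$ cells, where $2\le K\le\infty$. Initially one cell holds a point $X_0$. At epoch $n$ it does one of two things.

(a) It picks a stored point $W_n$.

(b) It picks a stored point $w$, creates a *child* $W_n$ of $w$, and writes the child into a cell. The previous content of that cell, which may be $w$, is lost for good. The child satisfies
$$Q(W_n)=Q(w)-\xi_n. \tag{1}$$

In both cases the automaton applies $W_n$ to the environment and observes
$$Y_n=Q(W_n)+\sigma Z_n. \tag{2}$$
It then names a stored point $X_n$ as its *basepoint*.

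The *gains* $\xi_n$ are iid copies of a random variable $\xi$ with law $F$. The $Z_n$ are iid standard gaussian, independent of the gains. Decisions may be randomized and may depend on $F$, $\sigma$, and all earlier decisions and observations. The points reveal nothing else. Thus $K$ limits the number of points that can be revisited or perturbed, while numerical records are unlimited.

The *speed* of an automaton is
$$\limsup_n\ n^{-1}E\{Q(X_0)-Q(X_n)\}, \tag{3}$$
and $v_K(\sigma)$ is the supremum of (3) over all automata with $K$ cells. We assume that $E|\xi|<\infty$ and $P\{\xi>0\}>0$.

Since $Q(X_0)-Q(X_n)\le\sum_{i\le n}\xi_i^+$, we always have $v_K\le E\xi^+$. Without noise, this bound is attained by keeping the better of parent and child. Any benefit of more than two cells is therefore caused by the noise.

There are three types of environment.

(i) *Favorable*: $E\xi>0$. Blind perturbation gives $E\xi\le v_K\le E\xi^+$, so the order of the speed is settled.

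(ii) *Neutral*: $E\xi=0$.

(iii) *Hostile*: $E\xi<0$. This is the main case, in which a perturbation does harm on average.

## 3. DESCRIPTION OF THE AUTOMATA

Both procedures work in rounds and keep the basepoint in cell 0. They share two parameters, a number $x>0$ and an integer $\rho\ge1$.

(i) Produce a *candidate* by P1 or P2 below.

(ii) Apply the basepoint and the candidate $\lceil256\sigma^2/x^2\rceil$ times each, and subtract the candidate's average loss from that of the basepoint. Call this a *comparison*. Make up to $\rho$ comparisons, and reject the candidate as soon as their running average is at most $x/2$.

(iii) If the candidate survives all $\rho$ comparisons, make it the basepoint. In either case return to (i).

A *stem* of length $L$ grown from $w$ consists of a child of $w$, a child of that child, and so on for $L$ generations. Its last point is its *tip*. A stem needs one cell, since each of its points can overwrite the previous one. Observations made while growing a stem are ignored.

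**Procedure P1.** Grow a stem of length $L$ from the basepoint. Its tip is the candidate.

This is pooled testing in the spirit of Dorfman [10], since one test at the tip looks for a large gain among $L$ perturbations. Procedure P2 looks for gains of several sizes with the same observations.

**Procedure P2.** The parameters are scales $x_1<\dots<x_r$, a small $\varepsilon>0$, and thresholds $\theta_1,\dots,\theta_r$. They are chosen in the Appendix. Put
$$L_i=\lfloor\varepsilon x_i\rfloor,\qquad t_i=2^{20}\sigma^2/x_i^2,\qquad T_0=\lceil t_1\rceil. \tag{4}$$

(a) Apply the basepoint $T_0$ times, and let $\bar Y$ be the average loss. A *reading* at a point $w$ is $\bar Y$ minus a new observation at $w$.

(b) A *probe of level $r+1$* at $w$ is one reading at $w$.

(c) A *probe of level $i\le r$* at $w$ grows a stem of length $L_i$ from $w$ in cell $i$, and then repeats probes of level $i+1$ at its tip. After each of these, let $N$ and $\Sigma$ be the number and the sum of all readings taken since the stem was grown. The probe ends if
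$$N\ge t_i\quad\text{and}\quad\Sigma\le\theta_iN. \tag{5}$$

(d) Repeat probes of level 1 at the basepoint, and halt at the $2T_0$-th reading. Call a stem *early* if it was grown when fewer than $T_0$ readings had been taken. Among the probes containing the last reading, take the deepest one with an early stem. Its tip is the candidate. If there is none, the basepoint is the candidate.

P1 uses two cells and P2 uses $r+1$.

## 4. SPEED OF THE PROCEDURES

For $\sigma\ge1$, let $J=\lfloor\log_2\sigma^{2/3}\rfloor$ and $\mu_j=P\{2^{j-1}<\xi\le2^j\}$. Define
$$a_0=1,\qquad a_j=16^j\mu_j\quad(1\le j\le J),\qquad a_{J+1}=\sigma^2E\{\xi;\ \xi>2^J\}. \tag{6}$$
Let $A_K$ be the sum of the $K$ largest of these numbers, or of all of them if $K\ge J+2$.

**Theorem 1 (hostile environments).** *Let $E\xi<0$. There are constants $0<c<C<\infty$, depending only on $F$, such that the following hold for all $\sigma\ge1$ and $2\le K\le\infty$.*

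*(i) Every automaton with $K$ cells has speed at most $CA_K/\sigma^2$.*

*(ii) With suitable parameters, P1 has speed at least $cA_1/\sigma^2$.*

*(iii) If also $E(\xi^-)^2<\infty$, then P1 or P2, with suitable parameters and at most $K$ cells, has speed at least $cA_K/\sigma^2$. Hence*
$$cA_K/\sigma^2\le v_K(\sigma)\le CA_K/\sigma^2. \tag{7}$$

**Theorem 2 (neutral environments).** *Let $E\xi=0$ and $\sigma\ge3E|\xi|$. Let $h>0$ be the unique solution of*
$$h^3=\sigma^2E\min(\xi^2/h,\ |\xi|). \tag{8}$$
*Then, with absolute constants $0<c<C<\infty$,*
$$ch^3/\sigma^2\le v_2(\sigma)\le v_\infty(\sigma)\le Ch^3/\sigma^2,$$
*and P1 attains the lower bound.*

The next theorem allows the automaton to adapt its step size.

**Theorem 3.** *Let $\lambda>0$. Suppose that, for each child, the automaton may choose the law of the gain from a family of laws that satisfy $Ee^{2\lambda\xi}\le Ee^{\lambda\xi}<\infty$. If $\sigma\ge4/\lambda$, then every automaton has speed at most $32/(\lambda^3\sigma^2)$, whatever its memory.*

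The proofs are in the Appendix. For P1 and P2, the ratio $(Q(X_0)-Q(X_n))/n$ also converges to the speed with probability one.

The numbers (6) can be understood as follows. A gain of size $x$ is detected in about $\sigma^2/x^2$ observations, and it outweighs the harm done by a stem of length proportional to $x$. Such a stem contains a gain of this size with probability about $xP\{\xi\approx x\}$. The resulting speed is about $x^4P\{\xi\approx x\}/\sigma^2$. At $x=\sigma^{2/3}$, growing the stem becomes as costly as testing it. Theorem 1 says that, up to constants, each additional cell lets the automaton exploit one more scale, and that nothing more is possible.

Let us draw some consequences under the conditions of Theorem 1(iii). Write $\asymp$ for equality up to factors depending only on $F$. With unlimited memory,
$$v_\infty(\sigma)\asymp\sigma^{-2}E\{\xi^+\min((\xi^+)^3,\sigma^2)\}, \tag{9}$$
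and $J+2$ cells already attain this order. Thus $v_\infty=O(\sigma^{-2})$ if and only if $E(\xi^+)^4<\infty$. For a fixed finite $K$ the criterion is different: $v_K=O(\sigma^{-2})$ if and only if $P\{\xi>x\}=O(x^{-4})$.

As an example, let $x^\alpha P\{\xi>x\}$ have a finite positive limit, where $\alpha>1$. Uniformly in $K\ge2$ and $\sigma\ge1$,
$$v_K(\sigma)\asymp\begin{cases}\sigma^{-2(\alpha-1)/3},&\alpha<4,\\ \sigma^{-2}\min(K,\,1+\log\sigma),&\alpha=4,\\ \sigma^{-2},&\alpha>4.\end{cases} \tag{10}$$
The middle case gives the largest possible benefit of memory. Indeed, parts (i) and (ii) show that in every hostile environment
$$v_K/v_2\le C\min(K,1+\log\sigma). \tag{11}$$

In a neutral environment with finite variance, Theorem 2 gives the order $\sigma^{-1/2}$ as $\sigma\to\infty$.

Finally, consider gains $sZ-s^2/2$, with $Z$ standard gaussian and $s>0$ freely chosen. This is the usual high-dimensional model of a quadratic in the theory of evolution strategies. Theorem 3 applies with $\lambda=1/3$ and bounds the speed by $864/\sigma^2$ for $\sigma\ge12$. P1 attains this order with a fixed $s$.

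## 5. CONCLUSION

In the homogeneous model, the suggestion of [1] has a quantitative answer. In a hostile environment where $\xi^+$ has a finite fourth moment, two cells are optimal up to a factor depending only on $F$, however strong the noise. An expanding memory can give an unbounded advantage when the noise is strong and gains of many different sizes matter. That advantage is at most logarithmic in $\sigma$.

We have determined orders of magnitude, not exact constants. If $E\xi<0$ and $E(\xi^-)^2=\infty$, the order is determined for each fixed $K$, but our bounds may differ by the factor in (11) when $K$ grows. The procedures are tuned to $F$ and $\sigma$. Automata that use the coordinates of points, or combine several parents, lie outside the model.

## 6. APPENDIX

The constants $c$ and $C$ may change from line to line. They are absolute in Lemma 3 and in the proof of Theorem 2, and elsewhere depend only on $F$. For Wald's identities and the inequalities of Doob, Hájek–Rényi and Marcinkiewicz–Zygmund, see [11].

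For the upper bounds, fix an automaton, an epoch $n$ and a number $0<h_0\le\sigma$. Prolong the run by applying $X_n$ another $\lceil\sigma^2/h_0^2\rceil$ times. Let $n'$ be the total length, so that $n'/n\to1$.

The *family* of a point consists of that point and its descendants. If a point $u_i$ is created at epoch $i$, let $N_i$ be the number of epochs at which a member of its family is applied. Sums over $i$ in the upper bounds run over these creation epochs. For $0<h\le\sigma$, put
$$\tau(h)=\sigma^2/h^2,\qquad\psi_i(h)=\min(1,N_i/\tau(h))^2.$$
Let $p_i(x;h)$ be the conditional expectation of $\psi_i(h)$, given everything that precedes the drawing of $\xi_i$, when $\xi_i$ is set equal to $x$. This is defined for every real $x$.

**Lemma 1.** *For all real $x$ and $y$, $\ p_i(x;h)\le e^{4|x-y|/h}p_i(y;h)$.*

*Proof.* The argument is of Cramér–Rao type. Draw the noise for successive visits to the family of $u_i$ from a separate sequence $Z_1',Z_2',\dots$, and fix all other sources of randomness. The observations then depend on $x$ only through $U_k=x-\sigma Z_k'$. Hence $N=\min(N_i,\lceil\tau\rceil)$ is a stopping time for $(U_k)$, given by a rule that does not involve $x$.

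Let $f(x)=E_x\psi_i$ and $M_k=\sum_{l\le k}(U_l-x)/\sigma$. Differentiation and optional stopping give $f'(x)=E_x\{\psi_iM_N\}/\sigma$. Since $M_k^4-6kM_k^2+3k^2$ is a martingale,
$$EM_N^4\le6E\{NM_N^2\}\le6(EN^2\,EM_N^4)^{1/2}.$$
Also $N^2\le4\tau^2\psi_i$, because $\tau\ge1$. Thus $EM_N^4\le144\tau^2f$. By Hölder's inequality and $\psi_i^{4/3}\le\psi_i$,
$$|f'|\le\sigma^{-1}f^{3/4}(144\tau^2f)^{1/4}\le4f/h.$$
Integrate, and then average over the future randomness that was fixed. Q E D

For $s>0$, let $\mathcal T_s$ be the forest of points $u_i$ with $N_i\ge s$, and let $b(s)$ be its number of leaves. Put
$$\beta(h)=\tau(h)^{-2}\int_0^{\tau(h)}2s\,b(s)\,ds.$$
Given a function $g$, define a reflected walk along the lines of descent, as in Lindley's recursion for queues. Set $R(X_0)=0$. If $R_i$ is the value of $R$ at the parent of $u_i$, set
$$R(u_i)=\min(R_i+g(\xi_i),0).$$
Let $G$ be the sum of the $g(\xi_i)$ along the line from $X_0$ to $X_n$.

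**Lemma 2.** *For every bounded $V\ge0$ on $(-\infty,0]$,*
$$\sum_i\psi_i(h)\,[V(R_i)-V(R(u_i))]\le\beta(h)\sup V. \tag{12}$$
*Furthermore,*
$$G\le\sum_i\psi_i(h_0)(R_i+g(\xi_i))^+, \tag{13}$$
$$\tau(h)\beta(h)\le2n',\qquad\sum_{k:\,1\le2^k\le\sigma}\tau(2^k)\beta(2^k)\le3Kn'. \tag{14}$$

*Proof.* The forest $\mathcal T_s$ splits into $b(s)$ descending chains. On each chain the differences $V(R_i)-V(R(u_i))$ telescope to at most $\sup V$. Integrating against $2s\,ds/\tau^2$ on $(0,\tau)$ gives (12).

Along the line to $X_n$ we have $G=R(X_n)+\sum(R_i+g(\xi_i))^+$. On this line $\psi_i(h_0)=1$, because the run was prolonged. This gives (13).

The leaves of $\mathcal T_s$ have disjoint families, so $b(s)\le n'/s$. This gives the first part of (14).

For the second part, the sum of $2s/\tau(2^k)$ over those $k$ with $\tau(2^k)\ge s$ is at most $8/3$. It therefore suffices to prove
$$\int_0^\infty b(s)\,ds\le Kn'. \tag{15}$$
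We use a counting argument of the kind used for register numbers of trees [12]. Among the children of each point, call *principal* the one whose family receives the latest visit. Split the points $u_i$ into maximal chains that follow principal children. Each chain contains at most one leaf of $\mathcal T_s$, and if it contains one, its top belongs to $\mathcal T_s$. So the integral in (15) is at most the sum of $N_i$ over the tops. This sum equals the sum over $t\le n'$ of the number of tops on the line to $W_t$.

Let $w$ be a nonprincipal point on that line, with parent $u$ and principal sibling $w^*$. The family of $w^*$ is visited after epoch $t$. Hence, when $W_t$ is applied, either $u$ or a member of the family of $w^*$ is stored. This stored point lies in the family of $u$ but not in that of $w$. Different choices of $w$ therefore give different stored points, all distinct from $W_t$. The line thus has at most $K-1$ nonprincipal points. The only other possible top is the principal child of $X_0$, and (15) follows. Q E D

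**Lemma 3.** *Suppose that step (i) of Section 3 takes at most $T\ge1$ epochs. Let $\Gamma$ be $Q(\text{basepoint})-Q(\text{candidate})$. With suitable $x$ and $\rho$, the speed is at least*
$$c\,\sup_{y>0}\frac{E\{\Gamma;\ \Gamma\ge y\}}{T+\sigma^2/y^2}. \tag{16}$$

*Proof.* The supremum is finite, and we may assume it is positive. Choose $x$ attaining at least half of it, and put $B=E\{\Gamma;\Gamma\ge x\}$. Then $E\{\Gamma;\Gamma\ge x/4\}\le32B$, so $P\{\Gamma\ge x/4\}\le128B/x$. Take $\rho=\max(1,\lceil\log(x/B)\rceil)$.

Given $\Gamma$, the average of $k$ comparisons deviates from $\Gamma$ by at least $d$ in a given direction with probability at most $\exp(-64kd^2/x^2)$. This has three consequences.

- If $\Gamma\ge x$, the probability of rejection is at most $\sum_{k\ge1}e^{-16k}<1/2$.
- If $\Gamma=-y<0$, the expected harm from acceptance is at most $ye^{-16\rho-64y/x}\le B/64$.
- If $\Gamma<x/4$, the mean number of comparisons is at most $\sum_{k\ge0}e^{-4k}<2$.

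The mean gain of a round is therefore at least $B/4$. The mean number of comparisons is at most $2+\rho\min(1,128B/x)\le C$, so the mean length of a round is at most $C(T+\sigma^2/x^2)$.

Both procedures use only differences of observations within a round. The rounds are therefore iid, and the renewal reward theorem gives (16), both in mean and with probability one. Q E D

**Lemma 4.** *Let $\varepsilon\le\min(1,1/(16E|\xi|))$, $x\ge1/\varepsilon$ and $L=\lfloor\varepsilon x\rfloor$. The sum $S_L$ of $L$ gains satisfies*
$$P\{3x/8\le S_L\le9x/8\}\ge\tfrac12LP\{x/2<\xi\le x\}, \tag{17}$$
$$E\{S_L;\ S_L\ge3x/8\}\ge\tfrac38LE\{\xi;\ \xi>x/2\}. \tag{18}$$

*Proof.* The $L$ events $\{\xi_k>x/2,\ \sum_{l\ne k}|\xi_l|\le x/8\}$ are disjoint. The second condition is independent of $\xi_k$ and has probability at least $1/2$, by Markov's inequality. On the $k$-th event, $|S_L-\xi_k|\le x/8\le\xi_k/4$. Sum over $k$. Q E D

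In the next two lemmas, $E\xi<0$ and $E(\xi^-)^2<\infty$. The scales of P2 are powers of two with
$$x_1\ge\max(A_1^{1/3},1/\varepsilon),\qquad x_{i+1}\ge256x_i,\qquad x_r\le2^J. \tag{19}$$
Call a stem of level $i$ *ordinary* if each of its gains is at most $x_i/512$ and their sum is at most $x_i/128$. Let $q_i$ be the probability that it is not ordinary. Let $D_i$ have the law of its total gain, conditional on its being ordinary. Put
$$d_i=(t_i\operatorname{Var}D_i)^{1/2}/\sigma.$$

**Lemma 5.** *If $\varepsilon$ is small enough, depending only on $F$, then*
$$\sum_i5\frac{t_1}{t_i}q_i\le\frac12,\qquad24\sum_id_i\le\frac12,\qquad\sum_iP\{D_i<-x_i\}\le\frac1{16}. \tag{20}$$

*Proof.* The constants in this proof do not depend on $\varepsilon$. From (6) and $\sigma^2\ge8^J$,
$$P\{\xi>y\}\le3A_1/y^4\le3x_1^3/y^4\qquad(0<y\le2^J).$$
Fix $i$, and put $y=x_i/512$ and $\zeta=\min(\xi,y)$. Then $-E\xi^-\le E\zeta<0$, and
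$$E\zeta^2\le E(\xi^-)^2+x_1E\xi^++\int_{x_1}^\infty6x_1^3s^{-3}ds\le Cx_1.$$
Let $S'$ be a sum of $L_i$ independent copies of $\zeta$. The Bennett bound for summands bounded above by $y$ and having nonpositive mean (see [13]) is
$$P\{S'\ge t\}\le(eL_iE\zeta^2/(ty))^{t/y}.$$
Taking $t=4y$ gives
$$q_i\le L_iP\{\xi>y\}+C(\varepsilon x_1/x_i)^4\le C\varepsilon(x_1/x_i)^3.$$
Since $t_1/t_i=(x_i/x_1)^2$, the first sum in (20) is at most $C\varepsilon$.

For small $\varepsilon$ we have $q_i\le1/2$. On an ordinary stem the total gain equals $S'$, so
$$\operatorname{Var}D_i\le2\operatorname{Var}S'\le C\varepsilon x_ix_1,\qquad d_i\le C(\varepsilon x_1/x_i)^{1/2}.$$
Finally, $ES'\ge-x_i/2$ for small $\varepsilon$. Chebyshev's inequality then gives $P\{D_i<-x_i\}\le C\varepsilon x_1/x_i$. The last two bounds sum geometrically in $i$. Q E D

Fix $\varepsilon$ as in Lemmas 4 and 5. Call a probe *ideal* if all its stems are drawn conditional on being ordinary and it is never interrupted. The *height* of a point $w$ is $\bar Y-Q(w)$, which is the mean of a reading at $w$. Put $x_{r+1}=\infty$ and $t_{r+1}=1$, so that $t_{i+1}\le2^{-16}t_i$ for all $i\le r$.

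For an ideal probe of level $i$ at a point of height $z$, let $N$ and $\Sigma$ be the final number and sum of its readings. Define, by backward induction,
$$\delta_i(z)=E\Sigma/EN,\qquad\theta_i=\delta_{i+1}(0)+x_i/16. \tag{21}$$
Stems that look good are read more often, so the readings are biased. The next lemma shows that the bias depends little on $z$, and that the constants do not deteriorate with the number of levels.

**Lemma 6.** *Let $e_i=24\sum_{l=i}^rd_l\le1/2$. For an ideal probe of level $i\le r+1$ and heights $z,z'\le x_i/128$:*

*(a) $N\ge t_i$ and $\|N\|_2\le2t_i$, also conditionally on the stem of the probe;*

*(b) $|\delta_i(z)-\delta_i(z')-(z-z')|\le e_i|z-z'|$;*

*(c) $\|\Sigma-\delta_i(z)N\|_2\le(1+e_i)\sigma(EN)^{1/2}$.*

*In addition:*

*(d) If a stem of level $i\le r$ has its tip at a height in $[x_i/4,2x_i]$ and all probes below it are ideal, then its probe never ends with probability at least $127/128$.*

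*Proof.* At level $r+1$ we have $N=1$ and $\delta_{r+1}(z)=z$, so (a)–(c) hold. Assume them at level $i+1$. In particular, all slopes of $\delta_{i+1}$ on its domain lie in $[1/2,2]$.

Condition on the height $u=z+D_i\le x_i/64$ of the tip. The successive probes of level $i+1$ give iid pairs $(N^{(k)},\Sigma^{(k)})$. Put
$$M_k=\sum_{l\le k}\big(\Sigma^{(l)}-\delta_{i+1}(u)N^{(l)}\big).$$
Let $\nu$ be the number of these probes, truncated for the moment at a fixed integer, and let $N=\sum_{k\le\nu}N^{(k)}$. Wald's identities give
$$EM_\nu^2\le(1+e_{i+1})^2\sigma^2EN,\qquad E\sum_{k\le\nu}(N^{(k)})^2\le4t_{i+1}EN. \tag{22}$$
We have $\theta_i-\delta_{i+1}(u)\ge x_i/32$, and (5) fails after $\nu-1$ probes. Therefore
$$N\le t_i+\frac{32}{x_i}\max_{k\le\nu}|M_k|+N^{(\nu)}.$$
By Doob's inequality and (22),
$$\|N\|_2\le t_i+\big(128\sigma/x_i+2t_{i+1}^{1/2}\big)(EN)^{1/2}\le t_i+\tfrac14(t_i\|N\|_2)^{1/2}.$$
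Hence $\|N\|_2\le2t_i$. Removing the truncation proves (a), and (22) remains valid.

Write $\bar N(u)=E\{N\mid u\}\in[t_i,2t_i]$. By Wald's identity, $E\{\Sigma\mid u\}=\delta_{i+1}(u)\bar N(u)$.

Consider the laws of the complete record of stems and readings below the tip, for two tip heights $u,u'\le x_i/64$. The stems have the same laws in both cases, and the mean of each reading is shifted by $u-u'$. The Kullback–Leibler divergence is therefore
$$(u-u')^2\bar N(u)/(2\sigma^2)\le(u-u')^2t_i/\sigma^2.$$
It bounds $\int(\sqrt f-\sqrt{f'})^2$, where $f$ and $f'$ are the two densities. By the Cauchy–Schwarz inequality and (a),
$$|\bar N(u)-\bar N(u')|\le4t_i^{3/2}|u-u'|/\sigma.$$

The weights $\omega_z=\bar N(z+D_i)/E\bar N(z+D_i)$ thus satisfy
$$E\omega_z=1,\qquad\omega_z\le2,\qquad|\omega_z-\omega_{z'}|\le12t_i^{1/2}|z-z'|/\sigma.$$
Also $\delta_i(z)=E\{\omega_z\delta_{i+1}(z+D_i)\}$. Consequently
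$$\begin{aligned}\delta_i(z)-\delta_i(z')={}&E\{\omega_z[\delta_{i+1}(z+D_i)-\delta_{i+1}(z'+D_i)]\}\\&+E\{(\omega_z-\omega_{z'})[\delta_{i+1}(z'+D_i)-\delta_{i+1}(z'+ED_i)]\}.\end{aligned}$$
The first term is within $e_{i+1}|z-z'|$ of $z-z'$. The second is at most $24d_i|z-z'|$ in absolute value. This proves (b).

For (c), write
$$\Sigma-\delta_i(z)N=M_\nu+[\delta_{i+1}(z+D_i)-\delta_i(z)]N.$$
Comparing both terms in the bracket with $\delta_{i+1}(z+ED_i)$ shows that its $L_2$ norm is at most $6(\operatorname{Var}D_i)^{1/2}$. By the conditional form of (a), the last product has norm at most $12d_i\sigma t_i^{1/2}\le12d_i\sigma(EN)^{1/2}$. Together with (22), this proves (c).

For (d), the height $u$ of the tip is at most $x_{i+1}/128$, so the level $i+1$ statements apply. Now $\delta_{i+1}(u)-\theta_i\ge x_i/16$. If the probe ends after $k$ probes of level $i+1$, it has taken at least $\max(t_i,kt_{i+1})$ readings. Hence
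$$|M_k|\ge x_i(t_i+kt_{i+1})/32.$$
The increments of $M$ have variance at most $8\sigma^2t_{i+1}$. By the Hájek–Rényi inequality, the probability that this happens for some $k$ is at most
$$\sum_{k\ge1}\frac{2^{13}\sigma^2t_{i+1}}{x_i^2(t_i+kt_{i+1})^2}\le\frac{2^{13}\sigma^2}{x_i^2t_i}=\frac1{128}.\qquad\text{Q E D}$$

**Proof of Theorem 1(i).** Choose $M>0$ such that $E\{\xi;\xi\ge-M\}=-m<0$. By dominated convergence and integrability, there is $k_0\ge1$, depending only on $F$, with
$$E\{\xi e^{6\xi/2^k};\ -M\le\xi\le2^k\}\le-\frac m2\quad(k\ge k_0),\qquad\sum_{j>k_0}2^j\mu_j\le\frac m{36e^4}. \tag{23}$$
If $J<k_0$, then $\sigma$ is bounded and $v_K\le E\xi^+$ suffices. Otherwise take $h_0=2^{k_0}$ and $g(x)=x1_{\{-M\le x\le2^J\}}$. Then
$$E\{Q(X_0)-Q(X_n)\}\le EG+na_{J+1}/\sigma^2. \tag{24}$$

For $k_0\le k\le J$ and $z\le0$, define
$$w_k(z)=(1+|z|/2^k)^{-2},\qquad V_k(z)=\int_{-\infty}^zw_k\le2^k,$$
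$$\Delta_k(z,x)=V_k(\min(z+x,0))-V_k(z).$$
Abbreviate $p_{ik}(x)=p_i(x;2^k)$ and $\beta_k=E\beta(2^k)$, and put
$$n_k=E\sum_iw_k(R_i)p_{ik}(0)\le n,\qquad H=\sum_{k_0<j\le J}2^j\mu_jn_j.$$

We need two estimates. Since $|(\log w_k)'|\le2/2^k$, Lemma 1 gives, for either sign of $x$,
$$\Delta_k(z,x)p_{ik}(x)\le xe^{6x/2^k}w_k(z)p_{ik}(0). \tag{25}$$
For $2^{j-1}<x\le2^j$ with $k<j\le J$, we instead use
$$p_{ik}(x)\le p_{ij}(x)\le e^4p_{ij}(0),\qquad\Delta_k(z,x)\le9\cdot2^kw_j(z). \tag{26}$$
The first part holds because $\psi_i(h)$ is nondecreasing in $h$. For the second part, if $|z|\le2^{j+1}$, then $\Delta_k\le2^k$ and $w_j\ge1/9$. If $|z|>2^{j+1}$, then
$$\Delta_k\le2^jw_k(z/2)\le2^j4^{k+1}/z^2,\qquad w_j(z)\ge4^{j+1}/(9z^2).$$

Take expectations in (12) with $h=2^k$ and $V=V_k$. Use (23) and (25) for gains in $[-M,2^k]$, and (26) for gains in $(2^k,2^J]$. Other gains contribute zero. We obtain
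$$\tfrac m2\,n_k\le2^k\beta_k+9e^4H. \tag{27}$$
Multiply by $2^k\mu_k$ and sum over $k_0<k\le J$. By (23), the term containing $H$ on the right can be absorbed on the left, which gives
$$H\le\frac4m\sum_{k_0<k\le J}4^k\mu_k\beta_k=\frac{12n'}{m\sigma^2}\sum_{k_0<k\le J}a_k\,\frac{\tau(2^k)\beta_k}{3n'}.$$
By (14), the fractions in the last sum lie in $[0,1]$ and add up to at most $K$. Thus
$$H\le12n'A_K/(m\sigma^2). \tag{28}$$

Finally, $(z+x)^+\le4\cdot2^jw_j(z)$ whenever $z\le0$ and $x\le2^j$. So (13), Lemma 1, (26) and (27) give
$$EG\le4e^4(2^{k_0}n_{k_0}+H)\le C(\beta_{k_0}+H).$$
By (14) and (28), this is at most $Cn'A_K/\sigma^2$. Insert it in (24), divide by $n$, and let $n\to\infty$. Q E D

**Proof of Theorem 1(ii).** Take $L=1$ in P1, and in (16) take a fixed $y>0$ with $P\{\xi\ge y\}>0$. This gives a speed of at least $c/\sigma^2$.

Fix $\varepsilon$ as in Lemma 4. The preceding bound covers $a_0$ and every $a_j$ with $j\le J$ and $2^j<1/\varepsilon$. It also covers $a_{J+1}$ when $2^J<1/\varepsilon$, since all these numbers are bounded in terms of $F$.

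For $1/\varepsilon\le2^j\le2^J$, take $L=\lfloor\varepsilon2^j\rfloor\le\sigma^2/4^j$. By (16) and (18), P1 can attain a speed of at least
$$c\,8^jE\{\xi;\ \xi>2^{j-1}\}/\sigma^2\ge c'a_j/\sigma^2.$$
For $j=J$ the left side is also at least $c'a_{J+1}/\sigma^2$, because $8^J\ge\sigma^2/8$. Q E D

**Proof of Theorem 1(iii).** *Choice of scales.* Start from the indices that make up $A_K$. Discard $0$, $J+1$, and those $j$ with $2^j<x_*=\max(A_1^{1/3},1/\varepsilon)$. If $K$ indices remain, discard one more. Since
$$a_j\le2\cdot8^jE\{\xi;\ 2^{j-1}<\xi\le2^j\}\qquad(1\le j\le J),$$
the discarded terms total at most $3A_1+2x_*^3E\xi^+\le CA_1$.

Among the remaining indices, keep the residue class modulo 8 with the largest sum. The corresponding powers of two are scales $x_1<\dots<x_r$ satisfying (19), with $r\le K-1$. With $\pi_i=P\{x_i/2<\xi\le x_i\}$,
$$A_K\le CA_1+8\sum_{i=1}^rx_i^4\pi_i. \tag{29}$$
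In view of part (ii), we may assume $r\ge1$. It suffices to show that P2 attains a speed of at least $c\sigma^{-2}\sum_ix_i^4\pi_i$.

*Duration.* A completed probe of level $i$ has at least $t_i$ readings, so P2 grows at most $5t_1/t_i$ stems of level $i$. Since $x_r^3\le\sigma^2$, the duration of P2 is at most
$$3T_0+\sum_i5(x_i/x_1)^2\varepsilon x_i\le Ct_1. \tag{30}$$

*Number of opportunities.* The height $z_0$ of the basepoint is centered gaussian with standard deviation at most $x_1/1024$. So $|z_0|\le x_1/128$ with probability at least $1/2$. Call a stem of level $i$ *well placed* if this event holds, the stem is early, and it grows from a point of height at least $-x_i/8$.

Suppose for now that all probes are ideal, and condition on such a $z_0$. Every probe of level $i$ then starts at a height of at most $x_i/128$, so Lemma 6 applies. The level $i$ probes with early stems cover the first $T_0$ readings, and each has conditional mean length at most $2t_i$. The expected number of early stems of level $i$ is therefore at least $T_0/(2t_i)$.

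An early stem of level $i$ that is not well placed lies below an early stem of some level $l<i$ whose total gain is less than $-x_l$. There are at most $2T_0/t_l$ early stems of level $l$. Given such a stem, its probe contains on average at most $2t_l/t_i$ probes of level $i$. By (20), the expected number of early stems of level $i$ that are not well placed is at most
$$\frac{4T_0}{t_i}\sum_lP\{D_l<-x_l\}\le\frac{T_0}{4t_i}.$$
Let $s_{ik}$ be the probability that, with ideal probes, the $k$-th stem of level $i$ is well placed. We have shown that
$$\sum_ks_{ik}\ge t_1/(8t_i). \tag{31}$$

*Discovery of a large gain.* Return to the actual procedure, and draw in advance the gains of $\lfloor5t_1/t_l\rfloor$ stems at each level $l$. Fix a pair $(i,k)$. By (20), with probability at least $1/2$ all these stems other than the $k$-th of level $i$ are ordinary. Condition on this event.

Until the chosen stem is grown, the run has the ideal law, so the stem is well placed with probability $s_{ik}$. Independently of this, by (17), its total gain lies in $[3x_i/8,9x_i/8]$ with probability at least $L_i\pi_i/2$. When both events occur, its tip has a height in $[x_i/4,2x_i]$.

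By Lemma 6(d), its probe then continues through the last reading with probability at least $127/128$. In that case its tip is the candidate, unless $i<r$ and a probe of level $i+1$ below it has an early stem and more than $T_0$ readings. By Lemma 6(a), the latter event has probability at most
$$\frac{2T_0}{t_{i+1}}\cdot\frac{4t_{i+1}^2}{T_0^2}\le2^{-13}.$$

We have thus found an event of probability at least $s_{ik}L_i\pi_i/8$ on which this tip is the candidate and
$$\Gamma\ge x_i/4-x_1/128\ge x_i/8.$$
These events are disjoint for different $(i,k)$. By (31) and (4),
$$E\{\Gamma;\ \Gamma\ge x_1/8\}\ge c\sum_i\frac{t_1}{t_i}L_i\pi_ix_i\ge\frac{c't_1}{\sigma^2}\sum_ix_i^4\pi_i.$$
Lemma 3 with $y=x_1/8$, together with (29) and (30), completes the proof. Q E D

**Proof of Theorem 2.** For $\lambda>0$, let $V(z)=e^{\lambda z}/\lambda$. Then
$$(z+y)^+\le V(z)-V(\min(z+y,0))+V(z)(e^{\lambda y}-1).$$
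Hence (12)–(14) give, for any $g$,
$$G\le\frac{2n'}{\lambda\tau(h_0)}+\sum_i\psi_i(h_0)V(R_i)\big(e^{\lambda g(\xi_i)}-1\big). \tag{32}$$

Let $h$ solve (8), and write $\gamma=E\min(\xi^2/h,|\xi|)=h^3/\sigma^2$. Since $\gamma\le E|\xi|\le\sigma/3$, we have $\tau=\tau(h)=h/\gamma\ge2$. In particular $P\{|\xi|>h\}\le\gamma/h\le1/2$.

Take $h_0=h$, $\lambda=1/h$ and $g(x)=x1_{\{|x|\le h\}}-\kappa$, where $\kappa>0$. Write $p_i(x)=p_i(x;h)$. By Lemma 1 and $e^{\kappa/h}\ge1+\kappa/h$,
$$e^{\kappa/h}\int(e^{g(x)/h}-1)p_i(x)\,dF(x)\le p_i(0)\Big[E\{e^{5\xi/h}-e^{4\xi/h};\ |\xi|\le h\}-\frac{\kappa}{2e^4h}\Big].$$
On $|y|\le1$ we have $e^{5y}-e^{4y}\le y+Cy^2$. Since $E\xi=0$, the expectation on the right is at most $C\gamma/h$. The bracket is therefore nonpositive for $\kappa=C'\gamma$, with $C'$ absolute.

Then (32) gives $EG\le2n'\gamma$. Since $x\le g(x)+\kappa+x1_{\{x>h\}}$ and at most $n$ points are created, the speed is at most $(C'+3)\gamma$.

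For the lower bound, use P1 with $L=\lceil\tau\rceil$. Put $\zeta_l=\xi_l^2/h^2$, $U=\sum_{l\le L}\zeta_l$ and $U'=U-\zeta_1$. If $P\{U'>1\}\ge1/2$, then $E\sqrt U\ge1/2$. Otherwise, by symmetry and independence,
$$E\sqrt U\ge\frac L2\,E\frac{\zeta_1}{\sqrt{\zeta_1+1}}\ge\frac{L\gamma}{2\sqrt2\,h}\ge\frac13.$$
The Marcinkiewicz–Zygmund inequality gives $E|S_L|\ge ch\,E\sqrt U$. As $ES_L=0$, there is an absolute $c_1>0$ with $ES_L^+\ge2c_1h$. Hence $E\{S_L;S_L\ge c_1h\}\ge c_1h$, and Lemma 3 gives a speed of at least $ch/\tau=c\gamma$. Q E D

**Proof of Theorem 3.** Generate each gain by applying the quantile function of the chosen law to an independent uniform variable. The proofs of Lemmas 1 and 2 then apply unchanged.

Use (32) with $g(x)=x$ and $h_0=4/\lambda$. By Lemma 1, for either sign of $x$,
$$(e^{\lambda x}-1)p_i(x;h_0)\le(e^{2\lambda x}-e^{\lambda x})p_i(0;h_0).$$
The law of $\xi_i$ is chosen before $\xi_i$ is drawn, so the sum in (32) has nonpositive expectation. Therefore
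$$E\{Q(X_0)-Q(X_n)\}\le32n'/(\lambda^3\sigma^2).\qquad\text{Q E D}$$

## 7. REFERENCES

1. L.P. Devroye: "An expanding automaton for use in stochastic optimization," Journal of Cybernetics and Information Science, Vol. 1, Nos. 2–4, 1977.

2. R.M. Karp, J. Pearl: "Searching for an optimal path in a tree with random costs," Artificial Intelligence, Vol. 21, pp. 99–116, 1983.

3. D. Aldous: "Greedy search on the binary tree with random edge-weights," Combinatorics, Probability and Computing, Vol. 1, pp. 281–293, 1992.

4. R. Pemantle: "Search cost for a nearly optimal path in a binary tree," Annals of Applied Probability, Vol. 19, pp. 1273–1291, 2009.

5. J. Lengler, R.R. Ravi: "Runtime analysis of the (μ+1)-ES in a homogenous progress model," arXiv:2606.13323, 2026.

6. D.V. Arnold, H.-G. Beyer: "On the benefits of populations for noisy optimization," Evolutionary Computation, Vol. 11, pp. 111–127, 2003.

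7. S. Astete-Morales, M.-L. Cauwet, O. Teytaud: "Evolution strategies with additive noise: a convergence rate lower bound," Foundations of Genetic Algorithms XIII, 2015.

8. X.-Y. Gong, M. Sellke: "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

9. Z. Zhou, J.C. Spall: "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.

10. R. Dorfman: "The detection of defective members of large populations," Annals of Mathematical Statistics, Vol. 14, pp. 436–440, 1943.

11. Y.S. Chow, H. Teicher: "Probability theory: independence, interchangeability, martingales," 3rd ed., Springer, New York, 1997.

12. P. Flajolet, J.-C. Raoult, J. Vuillemin: "The number of registers required for evaluating arithmetic expressions," Theoretical Computer Science, Vol. 9, pp. 99–125, 1979.

13. D.K. Fuk, S.V. Nagaev: "Probability inequalities for sums of independent random variables," Theory of Probability and its Applications, Vol. 16, pp. 643–660, 1971.
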